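# Penalty Methods for Simple Bilevel Optimization at Every Order of Smoothness: Optimal Complexity and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a composite convex function over the solution set of a second composite convex function that satisfies an $\alpha$-Hölderian error bound. Chen, Shi, Jiang and Wang (2024) find an $(\epsilon,\epsilon^\beta)$-optimal solution with $O(\epsilon^{-\max\{\alpha,\beta\}/2})$ gradients of each level. We allow the levels arbitrary smoothness orders $s_f,s_g\ge1$, where order $2$ means a Lipschitz gradient and order $3$ a Lipschitz Hessian, and we count their oracle calls separately. The upper level needs only $O(\epsilon^{-2/(3s_f-2)})$ calls, whatever $\alpha$ and $\beta$ are. The lower level has a threshold at $\alpha=s_g$. Below it, the derivatives at one minimizer determine the entire solution set, and $O(\log\log(1/\epsilon))$ calls suffice. From the threshold on, the cost is $\epsilon^{-2\theta/(3s_g-2)}$ with $\theta=\max\{\min\{\alpha,\beta\},\beta(1-s_g/\alpha)\}$. We prove matching lower bounds for deterministic methods, up to a $\log\log(1/\epsilon)$ factor when $\beta<\alpha$ and $\alpha\ge s_g$.

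## 1 Introduction

When a training loss has many minimizers, a second criterion can be used to choose among them. This leads to simple bilevel optimization (SBO):

$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad x\in X:=\operatorname*{arg\,min}_{z\in\mathbb R^n}G(z).\tag{P}$$

We take $F=f_1+f_2$ and $G=g_1+g_2$. The convex functions $f_1,g_1$ are accessed through oracles, while $f_2,g_2$ are known, proper, closed and convex. Write $F^*,G^*$ for the two optimal values and $p=G-G^*$ for the residual. A point $x$ is *$(\epsilon_F,\epsilon_G)$-optimal* if

$$F(x)-F^*\le\epsilon_F,\qquad p(x)\le\epsilon_G.$$

Chen et al. [4, Theorem 3.3] apply the accelerated proximal gradient method to $F+\gamma p$. Under an error bound of exponent $\alpha$, their method PB-APG reaches an $(\epsilon,l_F^{-\beta}\epsilon^\beta)$-optimal point in

$$O\Big(\sqrt{L_{f_1}/\epsilon}+\sqrt{L_{g_1}(l_F/\epsilon)^{\max\{\alpha,\beta\}}}\Big)\tag{1}$$

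iterations. Here $L_{f_1},L_{g_1}$ are the Lipschitz constants of the gradients, and $l_F$ bounds the subgradients of $F$ on $X$. Each iteration queries both levels. We ask how many queries each level needs, and how this depends on its smoothness.

### 1.1 Related work

For $\beta=1$, Song, Shi and Jiang [17] sharpened the analysis of the penalty method to $\tilde O(\epsilon^{-(2\alpha-1)/(2\alpha)})$. Root-finding methods attain $\tilde O(\epsilon^{-1/2})$ without an error bound [8, 18, 19]. For general $\beta$, FC-BiO [19] uses $\tilde O(\epsilon^{-\max\{1,\beta\}/2})$ calls to both levels. All of these are first-order methods. Appendix A compares the rates.

Mangasarian [13] described the solution set of a convex program through the gradient at one solution. Corollary 2.6 below is in that spirit, but its description needs no evaluation of $g_1$ away from that solution.

We borrow several ideas from single-level optimization. Separate oracle counts go back to gradient sliding [11] and were studied for tensor methods in [9]. Our subproblem solver combines convex Taylor models [15], ball acceleration [3], and the descent-or-cut alternative of level methods [10, 14]. It is only a tool here, and we prove it for completeness. Restarting and local superlinear convergence are treated in [16] and [5]. Our lower bounds build on smoothed resisting oracles [1, 7], with a product kernel of the kind used in [12]. Single-level lower bounds of order $\epsilon^{-2/(3s-2)}$ appear in [2, 6], and a doubly logarithmic one appears in [2].

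### 1.2 Our approach

The main new step is to replace $g_1$ in the penalty by a magnified Taylor model taken at a single, very accurate lower-level solution. Our contributions are the following.

- For $\alpha<s_g$, we prove that this model identifies $X$ stably and independently of the dimension (Theorem 2.5). The lower-level cost drops to $O(\log\log(1/\epsilon))$ (Theorem 3.4). This covers quadratic growth with a Lipschitz Hessian, as in the constrained logistic regression problem of [4].
- For $\alpha\ge s_g$, we replace $\max\{\alpha,\beta\}$ in (1) by
$$\theta=\max\{\min\{\alpha,\beta\},\ \beta(1-s_g/\alpha)\},\tag{2}$$
which is strictly smaller unless $\alpha=\beta$ (Theorem 3.5). In both regimes the upper level is charged only its single-level cost, which is the first term of (1) when $s_f=2$.
- We prove lower bounds on both sides of the threshold (Theorem 4.1).

All proofs are in Appendix B.

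## 2 The penalization framework

Let $B(y,r)$ denote the closed Euclidean ball. We are given $x_0$ and $R$ such that some solution $x^*$ of (P) lies in $B(x_0,R)$. The first two assumptions come from [4].

**Assumption 2.1.** At every point of $X$, the function $F$ has a subgradient of norm at most $l_F$, where $l_F>0$.

**Assumption 2.2 (Hölderian error bound).** There are $\alpha\ge1$ and $\rho>0$ with $\operatorname{dist}(x,X)^\alpha\le\rho\,p(x)$ on $\operatorname{dom}G$.

For $s>1$, put $q=\lceil s\rceil-1$. Let $\mathcal H(s,M)$ be the class of $q$ times differentiable convex functions $h$ on $\mathbb R^n$ with

$$\|\nabla^qh(x)-\nabla^qh(y)\|\le M\|x-y\|^{s-q}.$$

For $s=1$, put $q=1$ and require that any two subgradients differ by at most $M$. An *oracle call* returns the value and the derivatives up to order $q$ at one point (a subgradient if $s=1$).

**Assumption 2.3.** $f_1\in\mathcal H(s_f,M_f)$ and $g_1\in\mathcal H(s_g,M_g)$.

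The setting of (1) is $s_f=s_g=2$, with smoothness here required on all of $\mathbb R^n$. Assumptions 2.1–2.3 hold throughout. The first two give, for all $x$ and all $z\in X$,

$$F(x)\ge F(z)-l_F\|x-z\|,\qquad F(x)\ge F^*-l_F(\rho p(x))^{1/\alpha}.\tag{3}$$

The following lemma is a version of the penalty estimates in [4, 17].

**Lemma 2.4.** Let $\gamma,\delta>0$ satisfy $\gamma\delta\ge l_F(2\rho\delta)^{1/\alpha}$. If $F(x)+\gamma p(x)\le F^*+\gamma\delta$, then $p(x)\le2\delta$.

### 2.1 Analysis of the case $\alpha<s_g$

Fix $z\in X$ and split the residual as

$$p_1(x)=g_1(x)-g_1(z)-\langle\nabla g_1(z),x-z\rangle,\qquad p_2=p-p_1.$$

Since $-\nabla g_1(z)\in\partial g_2(z)$, both parts are convex and nonnegative. Hence both vanish on $X$. With $q=\lceil s_g\rceil-1$, define

$$\sigma=\frac{s_g+\max\{\alpha,q\}}2<s_g,\qquad \kappa=\frac{\sigma}{\max\{\alpha,q\}}-1>0.$$

**Theorem 2.5.** Let $\alpha<s_g$ and $D>0$. There are $C,\tau_0>0$, depending only on $s_g,M_g,\alpha,\rho,D$, with the following property. Let $0<\tau\le\tau_0$, $\|y-z\|\le D$ and $p(y)\le\tau^\sigma$. Then for every $x\in B(y,3D)$,

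$$p_1\big(y+\tau(x-y)\big)+\tau p_2(x)\le\tau^\sigma\quad\Longrightarrow\quad p(x)\le C\tau^\kappa.\tag{4}$$

Thus the behaviour of $g_1$ within distance $O(\tau)$ of $y$ certifies the near-feasibility of points at constant distance. Letting $\tau\to0$ gives an exact description.

**Corollary 2.6.** If $\alpha<s_g$, then for every $z\in X$,

$$X=\big\{x\in\operatorname{arg\,min}\big(g_2+\langle\nabla g_1(z),\cdot\rangle\big):\ \nabla^jg_1(z)[x-z]^j=0\ \text{ for }2\le j\le q\big\}.$$

This fails at $\alpha=s_g$. The functions $(x-c)_+^{s_g}$ with $c>0$ agree near their common minimizer $0$, yet their solution sets differ.

## 3 Main algorithms

Fix $\beta>0$ and write

$$\epsilon_G=(\epsilon/l_F)^\beta,\qquad e_f=\frac2{3s_f-2},\qquad e_g=\frac2{3s_g-2}.$$

Let $N_F$ and $N_G$ count the calls to $f_1$ and $g_1$. In our complexity theorems, hidden constants depend only on $s_f,s_g,\alpha,\beta,\rho,R$. The bounds hold for $\epsilon\le\epsilon_0$, where $\epsilon_0$ may also depend on $M_f,M_g,l_F$. The algorithms know these parameters. Nothing depends on $n$.

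### 3.1 Solving the penalized problem

For $h\in\mathcal H(s,M)$, let $T_y$ be its Taylor polynomial of degree $q$ at $y$. The *model of $h$ at $(y,r)$* is

$$U(x)=\begin{cases}T_y(x)+Mr^s+Mr^{s-2}\|x-y\|^2,&s\le2,\\ T_y(x)+M\|x-y\|^s,&s>2.\end{cases}$$

**Lemma 3.1.** The model $U$ is convex and differentiable, and it grows superlinearly. It satisfies $U\ge h$ everywhere and $U\le h+2Mr^s$ on $B(y,r)$. Given an affine function $m\le U$, at most one more call yields an affine $\ell\le h$ with $\ell\ge m-2Mr^s$ on $B(y,r)$.

**Lemma 3.2.** Let $\Phi=\psi+\sum_{i=1}^kh_i$, where $k\in\{1,2\}$, $h_i\in\mathcal H(s_i,M_i)$, and $\psi$ is known, proper, closed and convex. There is a procedure $\mathrm{Solve}(\Phi,y,r,\delta)$ that returns $x$ with $\Phi(x)\le\inf_{B(y,r)}\Phi+\delta$. It calls each $h_i$ at most $O(1+\mathcal N_i(r,\delta))$ times, where

$$\mathcal N_i(r,\delta)=(M_ir^{s_i}/\delta)^{2/(3s_i-2)}$$

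and the constant depends only on the orders $s_i$.

Between calls, Solve minimizes explicit convex functions built from $\psi$ and the models. When $s_f,s_g\le2$, each such minimization in our algorithms is one proximal mapping of $f_2+\gamma g_2$, as in [4]. There are at most $N_F+N_G$ of them. For higher orders they are composite tensor steps, whose arithmetic cost we do not count.

The next operation improves feasibility at a small price in $F$:

$$\mathrm{Refine}(x,r,\delta):=\mathrm{Solve}\Big(F+\frac{4l_Fr}{\delta}G+\frac{l_F}r\|\cdot-x\|^2,\ x,\ r,\ l_Fr\Big).$$

**Lemma 3.3.** If $\operatorname{dist}(x,X)\le r$, then $x^+=\mathrm{Refine}(x,r,\delta)$ satisfies

$$p(x^+)\le\delta,\qquad\|x^+-x\|\le3r,\qquad F(x^+)\le F(x)+3l_Fr.$$

It costs $O(1+(M_fr^{s_f-1}/l_F)^{e_f})$ upper-level calls and $O(1+(M_gr^{s_g}/\delta)^{e_g})$ lower-level calls.

### 3.2 The smoothness order exceeds the error bound exponent

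**Algorithm 1 (Penalty with a frozen lower level).** Put $D=7R$ and $\tau=\epsilon^\nu$, where $\nu=2\max\{1/(s_g-\sigma),\alpha/\kappa,\beta/\kappa\}$.

1. Starting from $y_0=x_0$ and $r_0=R$, iterate
$$r_{j+1}=\min\{r_j/2,\ (\rho M_gr_j^{s_g})^{1/\alpha}\},\qquad y_{j+1}=\mathrm{Refine}(y_j,r_j,r_{j+1}^\alpha/\rho)$$
until $r_{j+1}^\alpha/\rho\le M_g(\tau D)^{s_g}$. Call the last point $y$.
2. Form the model $U$ of $g_1$ at $(y,\tau D)$ and set $\hat G(x)=\tau^{-1}U(y+\tau(x-y))+g_2(x)$.
3. With $\gamma=\epsilon/(9M_gD^{s_g}\tau^{s_g-1})$, return
$$\hat x=\mathrm{Solve}\Big(F+\gamma\hat G+\frac{\epsilon}{3D^2}\|\cdot-y\|^2,\ y,\ D,\ \frac\epsilon3\Big).$$

Step 3 makes no lower-level call.

**Theorem 3.4.** Let $\alpha<s_g$. Algorithm 1 returns an $(\epsilon,l_F^{-\beta}\epsilon^\beta)$-optimal point, which also satisfies $|F(\hat x)-F^*|\le\epsilon$, with

$$N_F=O\big((M_f/\epsilon)^{e_f}\big),\qquad N_G=O\big(\log\log(1/\epsilon)\big).$$

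For example, suppose $\alpha=\beta=2$, $\nabla f_1$ is Lipschitz and $\nabla^2g_1$ is Lipschitz. Bound (1) gives $O(1/\epsilon)$ gradients of each level. Theorem 3.4 gives $O(\epsilon^{-1/2})$ gradients of $f_1$ and $O(\log\log(1/\epsilon))$ second-order calls to $g_1$.

### 3.3 The error bound exponent is at least the smoothness order

**Algorithm 2 (Penalty with refinement or parameter search).**

*Case $\beta\ge\alpha$.* Put $r_j=2^{-j}\epsilon/(12l_F)$, $\delta=r_0^\alpha/(2\rho)$ and $\gamma=\epsilon/(2\delta)$.

1. Compute $y_0=\mathrm{Solve}(F+\gamma G,x_0,R,\epsilon/2)$.
2. For $j=0,1,\dots$, while $r_j^\alpha/\rho>\epsilon_G$, set $y_{j+1}=\mathrm{Refine}(y_j,r_j,r_{j+1}^\alpha/\rho)$. Return the last point.

*Case $\beta<\alpha$.* Put $\delta=\epsilon_G/4$, $\gamma_j=2^j\epsilon/\delta$ and $J=\max\{0,\lceil\log_2(l_F(2\rho\delta)^{1/\alpha}/\epsilon)\rceil\}$.

1. Compute $y=\mathrm{Refine}(x_0,R,\delta)$. To *test* an index $j$, compute $u_j=\mathrm{Solve}(F+\gamma_jG,x_0,R,2^j\epsilon)$ and $b_j=G(u_j)-G(y)$.
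2. If $b_0\le3\delta$, return $u_0$. Otherwise bisect $\{0,\dots,J\}$ to find $j$ with $b_j>3\delta\ge b_{j+1}$.
3. Return $\lambda u_j+(1-\lambda)u_{j+1}$, where $\lambda b_j+(1-\lambda)b_{j+1}=3\delta$.

**Theorem 3.5.** Let $\alpha\ge s_g$, and let $\theta$ be given by (2). Algorithm 2 returns an $(\epsilon,l_F^{-\beta}\epsilon^\beta)$-optimal point with

$$N_F=O\big((M_f/\epsilon)^{e_f}\big),\qquad N_G=O\Big(\big(M_g(l_F/\epsilon)^\theta\big)^{e_g}\Big)\cdot\begin{cases}1,&\beta\ge\alpha,\\ \log\log(1/\epsilon),&\beta<\alpha.\end{cases}$$

## 4 Lower complexity bounds

We consider arbitrary deterministic methods that know $f_2$, $g_2$ and all class parameters. The dimension is unrestricted. Each bound remains valid if calls to the other level are free.

**Theorem 4.1.** Suppose a method returns an $(\epsilon,l_F^{-\beta}\epsilon^\beta)$-optimal point on every instance of the class. Its worst-case costs satisfy the following bounds.

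1. $N_F=\Omega((M_f/\epsilon)^{e_f})$. If $s_f=1$, replace $M_f$ by $\min\{M_f,l_F\}$.
2. If $1<\alpha<s_g$, then $N_G=\Omega(\log\log(1/\epsilon))$.
3. If $\alpha>s_g$, then $N_G=\Omega\big((M_g(l_F/\epsilon)^\theta)^{e_g}\big)$. The same holds for $\alpha=s_g$ provided $\rho M_g$ exceeds a constant depending only on $s_g$.

The remaining $\log\log$ gap disappears when the upper-level error is measured on both sides.

**Corollary 4.2.** Under the hypotheses of part 3, require in addition that $|F(\hat x)-F^*|\le\epsilon$. Then the optimal number of lower-level calls is

$$\Theta\Big(\big(M_g(l_F/\epsilon)^{\max\{\alpha,\ \beta(1-s_g/\alpha)\}}\big)^{e_g}\Big).$$

## 5 Conclusion

The lower-level cost of SBO is at most doubly logarithmic when the smoothness order exceeds the error bound exponent, and it is polynomial in the worst case otherwise. The upper level never costs more than it would alone. We leave open the $\log\log$ factor in Theorem 3.5 for $\beta<\alpha$. We also claim no lower bound on $N_G$ for $\alpha=1<s_g$ or for $\alpha=s_g$ with small $\rho M_g$, and none for randomized methods.

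## References

1. N. Agarwal, E. Hazan. Lower bounds for higher-order convex optimization. COLT, 2018.
2. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178, 2019.
3. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
4. P. Chen, X. Shi, R. Jiang, J. Wang. Penalty-based methods for simple bilevel optimization under Hölderian error bounds. NeurIPS, 2024. arXiv:2402.02155.
5. N. Doikov, Y. Nesterov. Local convergence of tensor methods. arXiv:1912.02516.
6. G. N. Grapiglia, Y. Nesterov. Tensor methods for minimizing convex functions with Hölder continuous higher-order derivatives. arXiv:1904.12559.
7. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
8. R. Jiang, X. Shi, W. Song, J. Wang. Value-function root-finding algorithms for composite convex simple bilevel optimization. arXiv:2409.08948.
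9. D. Kamzolov, A. Gasnikov, P. Dvurechensky. On the optimal combination of tensor optimization methods. arXiv:2002.01004.
10. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.
11. G. Lan. Gradient sliding for composite optimization. *Math. Program.* 159, 2016.
12. T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
13. O. L. Mangasarian. A simple characterization of solution sets of convex programs. *Oper. Res. Lett.* 7, 1988.
14. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
15. Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* 186, 2021.
16. V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.* 30, 2020.
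17. W. Song, X. Shi, R. Jiang. Sharp regularization bounds for simple bilevel optimization: a value function approach. arXiv:2612.28016.
18. J. Wang, X. Shi, R. Jiang. Near-optimal convex simple bilevel optimization with a bisection method. arXiv:2402.05415.
19. H. Zhang, L. Chen, J. Xu, J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530.

## Appendix A. Comparison of methods

| Method | Setting | Upper-level calls | Lower-level calls |
|---|---|---|---|
| PB-APG [4] | $s_f=s_g=2$ | $O(\epsilon^{-\max\{\alpha,\beta\}/2})$ | same |
| Penalized subgradient [4] | $s_f=s_g=1$ | $O(\epsilon^{-2\max\{\alpha,\beta\}})$ | same |
| Regularization [17] | $s_f=s_g=2$, $\beta=1$ | $\tilde O(\epsilon^{-(2\alpha-1)/(2\alpha)})$ | same |
| FC-BiO [19] | $s_f=s_g=2$, no error bound | $\tilde O(\epsilon^{-\max\{1,\beta\}/2})$ | same |
| Theorem 3.4 | $\alpha<s_g$ | $O(\epsilon^{-2/(3s_f-2)})$ | $O(\log\log(1/\epsilon))$ |
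| Theorem 3.5 | $\alpha\ge s_g$ | $O(\epsilon^{-2/(3s_f-2)})$ | $O(\epsilon^{-2\theta/(3s_g-2)})$, times $\log\log(1/\epsilon)$ if $\beta<\alpha$ |

## Appendix B. Proofs of main results

A bar denotes projection onto $X$. For $h\in\mathcal H(s,M)$, Taylor's formula gives

$$\|\nabla^j(h-T_y)(x)\|\le M\|x-y\|^{s-j},\qquad0\le j\le q.\tag{5}$$

### B.1 Proof of Lemma 2.4

Suppose $p(x)>2\delta$. By the hypothesis and (3),

$$\gamma p(x)/2<\gamma(p(x)-\delta)\le F^*-F(x)\le l_F(\rho p(x))^{1/\alpha}.$$

Hence $\gamma<2l_F\rho^{1/\alpha}p(x)^{1/\alpha-1}\le l_F(2\rho\delta)^{1/\alpha}/\delta$, a contradiction. ∎

### B.2 Proof of Theorem 2.5

Write $s=s_g$ and $M=M_g$, and note that $p_1\in\mathcal H(s,M)$. Let $A$ be the affine hull of $X$. Constants $C$ may change from line to line and depend only on the listed parameters. Put $\lambda=\tau^\kappa$, and take $\tau_0$ small enough that $\lambda\le1/2$.

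**Step 1: $p_1$ is flat along $A$.** The restriction $p_1|_A$ vanishes on the relative interior of $X$, which is open in $A$ and dense in $X$. By continuity, its derivatives up to order $q$ vanish on $X$. Applying (5) at $\bar u$ gives

$$p_1(u)\le M\operatorname{dist}(u,X)^s\qquad(u\in A).\tag{6}$$

**Step 2: extrapolation.** For $a\in X$, $d\in\mathbb R^n$ and $t\in\mathbb R$, we claim

$$p_1(a+td)\le C(1+|t|)^q\big(p_1(a+d)+M\|d\|^s\big)+M\|td\|^s.\tag{7}$$

Let $P$ be the degree-$q$ Taylor polynomial of $t\mapsto p_1(a+td)$ at $0$. On $[0,1]$, convexity gives $0\le p_1(a+td)\le p_1(a+d)$. Thus $|P|\le p_1(a+d)+M\|d\|^s$ there. The coefficients of a polynomial of degree $q$ are bounded by a constant times its maximum modulus on $[0,1]$. A second use of (5) proves (7).

**Step 3: $x$ is close to $A$.** Let $Y$ be the set of $x\in B(y,3D)$ satisfying the premise of (4). It is convex. It contains $z$, since $p_1(y+\tau(z-y))\le p_1(y)\le\tau^\sigma$.

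Fix $x\in Y$ and put $w=y+\tau(x-y)$. By convexity of $p_2$,

$$p(w)\le p_1(w)+\tau p_2(x)+p_2(y)\le2\tau^\sigma.$$

The error bound shows that $\|w-\bar w\|$ and $\|y-\bar y\|$ are at most $C\tau^{\sigma/\alpha}\le C\tau\lambda$. Define

$$x'=\bar y+(\bar w-\bar y)/\tau\in A,\qquad d=(w-\bar w)-(1-\tau)(y-\bar y).$$

Then $x=x'+d/\tau$ and $\|d\|\le C\tau\lambda$.

**Step 4: $p_1$ stays bounded far along $d$.** Let $d_1=w-\bar y$, $d_2=\bar w-\bar y$ and $d_3=y-\bar y$. Each satisfies $\|d_i\|\le C\tau$ and $p_1(\bar y+d_i)\le\tau^\sigma$. The point $\bar y+d$ is the average of

$$\bar y+3d_1,\qquad\bar y-3d_2,\qquad\bar y-3(1-\tau)d_3.$$

By (7), convexity and $\tau^s\le\tau^\sigma$, we get $p_1(\bar y+d)\le C\tau^\sigma$.

Now put $b=\bar y+d/(\tau\lambda)$, so that $\|b-x\|\le C$. Applying (7) with $t=\tau^{-1-\kappa}$ and using $q(1+\kappa)\le\sigma$ gives

$$p_1(b)\le C\tau^{\sigma-q(1+\kappa)}+C\le C.$$

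**Step 5: conclusion.** We have $x=\lambda b+(1-\lambda)x''$, where $x''=(x'-\lambda\bar y)/(1-\lambda)\in A$. Moreover $\|x''-x\|=\frac\lambda{1-\lambda}\|x-b\|\le C\lambda$. Convexity and (6) yield

$$p_1(x)\le C\lambda+M(\operatorname{dist}(x,X)+C\lambda)^s.$$

Also $p_2(x)\le\tau^{\sigma-1}\le\lambda$. Adding these bounds and using the error bound, we find a constant $C_1$ with

$$p(x)\le C_1\lambda+C_1p(x)^{s/\alpha}\qquad(x\in Y).$$

Since $s>\alpha$, this excludes the value $p(x)=2C_1\lambda$ once $\tau_0$ is small. The closed convex function $p$ is finite on the segment $[z,x]\subset Y$, so it is continuous there. As $p(z)=0$, we conclude that $p(x)<2C_1\lambda$. ∎

### B.3 Proof of Corollary 2.6

The minimizers of $g_2+\langle\nabla g_1(z),\cdot\rangle$ are the zeros of $p_2$. If $x\in X$, then $p_2(x)=0$ and $p_1$ vanishes on $[z,x]$, so $x$ belongs to the stated set.

Conversely, let $x$ belong to that set. By (5), $p_1(z+\tau(x-z))\le M_g(\tau\|x-z\|)^{s_g}\le\tau^\sigma$ for small $\tau$. Apply Theorem 2.5 with $y=z$ and $D>\|x-z\|$, and let $\tau\to0$. ∎

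### B.4 Proof of Lemma 3.1

Write $d=\|x-y\|$. If $s\le2$, then $d^s\le r^s+r^{s-2}d^2$, so $U\ge h$ by (5). On the ball, $U\le T_y+2Mr^s$. We may therefore take $\ell=T_y$.

If $s>2$, put $W=U-h$. By (5), $0\le W\le2Md^s$. Since $\nabla^2(d^s)\succeq sd^{s-2}I$, inequality (5) also shows that $W$ is convex. Hence $U$ is convex, and it grows superlinearly because $q<s$.

Let $x'$ minimize $U-m$, and let $\ell$ be the tangent of $h$ at $x'$. The function $m$ lies below the tangent of $U$ at $x'$. That tangent is $\ell$ plus a tangent of $W$. Thus $m\le\ell+W\le\ell+2Mr^s$ on the ball. ∎

### B.5 Proof of Lemma 3.2

A *certificate* on $B(y,r)$ consists of a point $x$ and a global affine minorant of each summand of $\Phi$. If $\ell$ is the sum of these minorants, its *gap* is $\Phi(x)-\min_{B(y,r)}\ell$. It suffices to build a certificate of gap at most $\delta$.

The construction is recursive and replaces summands by their models. We call the $h_i$ not yet replaced *unknown*, and we use induction on their number.

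**No unknown summand.** Let $x$ minimize $\psi+\sum U_i$. Take the tangents of the $U_i$ at $x$, and the supporting affine function of $\psi$ at $x$ with slope $-\sum\nabla U_i(x)$. The gap is zero.

**Freezing.** Suppose an unknown $h_i$ satisfies $4M_ir^{s_i}\le\delta$. Replace it by its model at $(y,r)$ and obtain a certificate of gap at most $\delta/2$ by induction. Then convert the minorant of the model by Lemma 3.1. The resulting gap is at most $\delta$. This uses at most two calls to $h_i$, and the claimed number of calls to any other summand.

**Gap reduction.** Otherwise $\delta<\Delta_0:=4\min_iM_ir^{s_i}$, where the minimum runs over the unknown summands. Freezing gives a certificate of gap at most $\Delta_0$. We show how to pass from a gap bound $\Delta\le\Delta_0$ to $3\Delta/4$. Let $x$ be the current point and set

$$K=\big\lceil\min_i\mathcal N_i(r,\Delta/32)\big\rceil,\qquad t=\Phi(x)-\tfrac34\Delta,\qquad\eta=r/\sqrt K,\qquad z=y.$$

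For every order $s_i$ we have the identity

$$\mathcal N_i(rK^{-3/2},\Delta/K)=\mathcal N_i(r,\Delta)/K.\tag{8}$$

Hence freezing applies at radius $rK^{-3/2}$ and accuracy $\Delta/(8K)$.

Repeat the following step. By freezing, compute a certificate $(\tilde x,\ell)$ with this radius and accuracy, centred at $(1-\frac1K)x+\frac1Kz$. With $v=\nabla\ell$, it satisfies

$$\Phi(\tilde x)\le\Big(1-\frac1K\Big)\Phi(x)+\frac1K\big(\ell(z)-\eta\|v\|\big)+\frac\Delta{8K}.$$

- If $\ell(z)-\eta\|v\|\le t$, make a *descent step*: set $x\leftarrow\tilde x$.
- Otherwise make a *cut*: set $z\leftarrow z-av$ with $a=\eta/\|v\|$. If $v=0$, then $\ell>t$ everywhere, and we stop with $\ell$ and the initial point.

Stop after $K$ descent steps or $K$ cuts.

After $K$ descent steps, $\Phi(x)-t\le(1-\frac1K)^K\frac34\Delta+\frac18\Delta\le\frac12\Delta$. So $\Phi(x)$ has fallen by at least $\Delta/4$, and we keep the old minorants.

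For the $j$-th cut and every $u$, expanding the square gives

$$\|z_{j+1}-u\|^2\le\|z_j-u\|^2+2a_j(\ell_j(u)-t)-\eta^2.$$

Summing over $K$ cuts and using $K\eta^2=r^2$ shows that $\sum_ja_j(\ell_j(u)-t)\ge0$ on $B(y,r)$. Average the minorants, summand by summand, with weights proportional to $a_j$. Together with the initial point, they have gap at most $3\Delta/4$.

**Cost.** By (8), one reduction calls $h_i$ at most $O(K+\mathcal N_i(r,\Delta))$ times. Since $\Delta\le\Delta_0$, we have $K\le2\mathcal N_i(r,\Delta/32)$ for every unknown $h_i$. Summing over the values $\Delta=(3/4)^j\Delta_0>\delta$ gives $O(\mathcal N_i(r,\delta))$. Finally, each base-case minimization follows its own model construction, so there are no more of them than oracle calls. ∎

### B.6 Proof of Lemma 3.3

Put $\gamma=4l_Fr/\delta$ and $d=\|x^+-x\|/r$. Comparing with $\bar x\in B(x,r)$ gives

$$F(x^+)+\gamma p(x^+)+l_Frd^2\le F(\bar x)+2l_Fr.$$

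By (3), $F(\bar x)\le F(x)+l_Fr$, which proves the third claim. Also $F(\bar x)\le F(x^+)+l_Fr(1+d)$, so

$$0\le\gamma p(x^+)\le l_Fr(3+d-d^2)\le4l_Fr.$$

This gives $d\le3$ and $p(x^+)\le\delta$. The costs follow from Lemma 3.2 with $h_1=f_1$ and $h_2=\gamma g_1$. ∎

### B.7 Proof of Theorem 3.4

Write $s=s_g$ and $M=M_g$.

**Cost.** By Lemma 3.3 and induction, $\operatorname{dist}(y_j,X)\le r_j$. The same lemma gives

$$\|y-x^*\|\le R+3\textstyle\sum_jr_j\le D,\qquad p(y)\le M(\tau D)^s.$$

Put $r_*=(\rho M)^{-1/(s-\alpha)}$. After a number of steps independent of $\epsilon$, the recursion becomes $r_{j+1}/r_*=(r_j/r_*)^{s/\alpha}$ with $r_j<r_*$. From then on, each step has target $Mr_j^s$ and costs $O(1)$ lower-level calls. Thus $N_G=O(\log\log(1/\epsilon))$.

Each refinement makes a number of upper-level calls bounded independently of $\epsilon$. So Step 3 dominates $N_F$, and Lemma 3.2 gives the stated bound.

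**Accuracy.** Define $p_1,p_2$ with $z=x^*$, and write $w_x=y+\tau(x-y)$. The linear terms cancel, so $\hat G$ differs by a constant from

$$\hat p(x)=\tau^{-1}p_1(w_x)+p_2(x)+\tau^{-1}(U-g_1)(w_x).$$

All three terms are nonnegative. Lemma 3.1 gives

$$\hat p(x^*)\le\tau^{-1}\big(p(y)+2M(\tau D)^s\big)\le\epsilon/(3\gamma).$$

Therefore both $x^*$ and $\hat x$ lie in the convex set

$$S=\Big\{x:\ F(x)+\gamma\hat p(x)+\frac\epsilon{3D^2}\|x-y\|^2\le F^*+\epsilon\Big\}.$$

In particular $F(\hat x)\le F^*+\epsilon$.

Let $x\in S\cap B(y,3D)$. By (3), $F(x)\ge F^*-4l_FD$. Since $\tau^{s-\sigma}\le\epsilon^2$, for small $\epsilon$ we obtain

$$p_1(w_x)+\tau p_2(x)\le\tau\hat p(x)\le9M(\tau D)^s(1+4l_FD/\epsilon)\le\tau^\sigma.$$

Likewise $p(y)\le\tau^\sigma$. Theorem 2.5 and $\tau^\kappa\le\epsilon^{2\max\{\alpha,\beta\}}$ now give

$$p(x)\le\min\{\epsilon_G,\ \rho^{-1}(\epsilon/l_F)^\alpha\}.$$

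By (3), $F(x)\ge F^*-\epsilon$. The definition of $S$ then forces $\|x-y\|^2\le6D^2$.

So $S$ misses the sphere of radius $3D$ about $y$. Being convex and containing $x^*$, it lies inside that sphere. The preceding bounds therefore apply to $\hat x$. ∎

### B.8 Proof of Theorem 3.5

**Case of $\beta\ge\alpha$.** We have $F(y_0)+\gamma p(y_0)\le F^*+\epsilon/2$ and $\gamma\delta=\epsilon/2\ge l_Fr_0$. Lemma 2.4 gives $p(y_0)\le r_0^\alpha/\rho$. By Lemma 3.3, $p(y_j)\le r_j^\alpha/\rho$ for all $j$, and $F$ increases by at most $3l_F\sum_jr_j\le\epsilon/2$. The output is therefore $(\epsilon,\epsilon_G)$-optimal.

The first solve costs $O((M_f/\epsilon)^{e_f})$ upper-level calls and $O((M_g(l_F/\epsilon)^\alpha)^{e_g})$ lower-level calls. There are $O(\log(1/\epsilon))$ refinements, each with bounded upper-level cost.

Refinement $j$ makes $O(1+(M_gr_j^{s_g-\alpha})^{e_g})$ lower-level calls, and it occurs only if $r_j>(\rho\epsilon_G)^{1/\alpha}$. For $\alpha>s_g$, these costs sum to

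$$O\big(\log(1/\epsilon)+(M_g\epsilon_G^{s_g/\alpha-1})^{e_g}\big).$$

For $\alpha=s_g$, the sum is logarithmic and is absorbed by the first solve.

**Case of $\beta<\alpha$.** Since $0\le p(y)\le\delta$, we have $p(u_j)-\delta\le b_j\le p(u_j)$. In particular $b_j\ge-\delta$. The guarantee of Solve gives

$$F(u_j)-F^*\le\gamma_j(\delta-p(u_j))\le\gamma_j(\delta-b_j).\tag{9}$$

If $b_0\le3\delta$, then $u_0$ is $(\epsilon,4\delta)$-optimal. Otherwise, Lemma 2.4 gives $b_J\le2\delta$, so the bisection succeeds.

By convexity, the output satisfies $G(\hat x)\le G(y)+3\delta\le G^*+\epsilon_G$. By (9) and $\gamma_{j+1}=2\gamma_j$,

$$F(\hat x)-F^*\le\gamma_j\big[-2\delta+(1-\lambda)(\delta-b_{j+1})\big]\le0.$$

Only $O(\log\log(1/\epsilon))$ indices are tested. Each test, like the computation of $y$, costs $O((M_g/\epsilon_G)^{e_g})$ lower-level calls. Testing $j$ costs $O(1+(M_f/(2^j\epsilon))^{e_f})$ upper-level calls. Over distinct indices these sum to $O((M_f/\epsilon)^{e_f})$. ∎

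### B.9 Proof of Theorem 4.1

Take $x_0=0$. We regard the output as one more query, so a method making fewer than $N$ calls produces at most $N$ points. We write $I_Q$ for the indicator function of a set $Q$.

**A resisting function.** Given $s,M,r,N$, put $a=r/\sqrt N$, $\Delta=a/(4N)$ and $Q=[-a,a]^N$. For the $k$-th point $x^k$, let $\pi(k)$ be an unused coordinate of largest modulus, and let $\omega_k\in\{\pm1\}$ be its sign. Complete $\pi,\omega$ arbitrarily at the end, and define

$$m(x)=\max_{i\le N}(\omega_ix_{\pi(i)}-i\Delta),\qquad\tilde m=\max\{m,-a/2\}.$$

Let $\mu$ be the product density on $\mathbb R^N$ with factors $b^{-1}\cos^2(\pi t/(2b))$ on $[-b,b]$, where $b=\Delta/(4q+4)$. Let $h$ and $\tilde h$ be obtained by convolving $m$ and $\tilde m$ with $\mu$ a total of $q+1$ times. Both are convex and $1$-Lipschitz, and smoothing raises values by an amount in $[0,\Delta/4]$. Hence

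$$h,\tilde h\le a\text{ on }Q,\qquad\tilde h\ge-a/2,\qquad h(x^k)\ge-a/4,\qquad h(u)\le-a,\tag{10}$$

where $u\in Q$ is the vertex with $u_{\pi(i)}=-\omega_ia$.

Within $\ell_\infty$-distance $\Delta/2$ of $x^k$, the $k$-th piece dominates all later pieces and the constant $-a/2$. So near $x^k$ the functions $h$ and $\tilde h$ coincide and depend only on the first $k$ choices. The adaptive construction is therefore consistent. For $s=1$, we let the oracle return the subgradient of least norm.

The coordinate scores of $\mu$ are independent and centred, with variance $\pi^2/b^2$. Thus $\|\partial_v\mu\|_{L^1}\le\pi\|v\|/b$. Placing one derivative on $m$ and each further derivative on a separate kernel gives

$$\|\nabla^jh\|\le C\Delta^{1-j}\qquad(1\le j\le q+1),\tag{11}$$

where $C$ depends only on $s$. The same holds for $\tilde h$.

**An outer function.** Let $\varphi(\xi)=(1+\xi_+^s)^{1/s}-1$. It is convex, nondecreasing and $1$-Lipschitz. It is concave in $\xi^s$ and $\varphi(2)\ge1$, so

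$$\varphi(\xi)\ge(\xi/2)^s\qquad(0\le\xi\le2).\tag{12}$$

Put $\lambda=(a\Delta^{s-1})^{1/s}$ and $H(x,t)=h(x)/a-t/w+c$, where $w\in[\lambda,\infty]$ and $c\in\mathbb R$. For $j\le s$ we have $\lambda^j\le a\Delta^{j-1}$. By (11), the derivatives of $H(\lambda\,\cdot)$ of orders $1,\dots,q$ are therefore bounded by a constant.

Interpolating (11) between orders $q$ and $q+1$ shows that $\nabla^qh$ is $(s-q)$-Hölder with constant $C\Delta^{1-s}$. So the $q$-th derivative of $H(\lambda\,\cdot)$ has a bounded Hölder constant.

For $s>1$, the derivatives $\varphi',\dots,\varphi^{(q)}$ are also bounded and $(s-q)$-Hölder. The chain rule then writes $\nabla^q[\varphi(H(\lambda\,\cdot))]$ as a sum of products of bounded Hölder functions. For $s=1$, the composition is $2$-Lipschitz. In both cases there is $C_s\ge1$ such that

$$\Lambda\,\varphi\circ H\in\mathcal H(s,M),\qquad\Lambda:=\frac{M\lambda^s}{C_s}=\frac{4^{1-s}Mr^s}{C_sN^{(3s-2)/2}}.\tag{13}$$

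This also holds with $\tilde h$ in place of $h$.

**Part 1.** Use $(s,M,r)=(s_f,M_f,R)$. Take $F=f_1=\Lambda\varphi(h/a+1/2)$ and $G=g_2=I_Q$. The Lipschitz constant of $F$ is at most $M\Delta^{s-1}$. For $s>1$ this is below $l_F$ when $N$ is large. For $s=1$, use $M=\min\{M_f,l_F\}$.

By (10) and (12), $F^*=0$ while $F(\hat x)\ge8^{-s}\Lambda$. Choose the largest $N$ with $\Lambda>8^s\epsilon$ and apply (13).

**Part 3, exponent $\min\{\alpha,\beta\}$.** Use $(s,M,r)=(s_g,M_g,R/2)$. Choose the largest $N$ with

$$\Lambda>8^\alpha\max\{\epsilon_G,\ \rho^{-1}(\epsilon/l_F)^\alpha\},\tag{14}$$

and put $w=(\rho\Lambda)^{1/\alpha}/2$. Then $l_Fw>4\epsilon$. Also $\Lambda\to0$ as $\epsilon\to0$, so $w\le R/2$ for small $\epsilon$.

The requirement $w\ge\lambda$ reads $M(\rho\Lambda)^{s/\alpha}\ge2^sC_s\Lambda$. It holds for small $\epsilon$ if $\alpha>s$. It holds for $\rho M\ge2^sC_s$ if $\alpha=s$. Define

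$$F(x,t)=l_Ft,\qquad g_1(x,t)=\Lambda\varphi\big(h(x)/a-t/w\big),\qquad g_2=I_{Q\times[-w,w]}.$$

To check the error bound, take a point of the box with $\xi=h(x)/a-t/w>0$. By (10), $\xi\le2$ and $(x,t+w\xi)\in X$. Using (12) and $\alpha\ge s$,

$$\operatorname{dist}((x,t),X)^\alpha\le(w\xi)^\alpha=\rho\Lambda(\xi/2)^\alpha\le\rho\,p(x,t).$$

Since $(u,-w)\in X$, we have $F^*=-l_Fw$. Consider the output $(\hat x,\hat t)$, which must lie in the box. If $\hat t>-w/2$, its upper-level error exceeds $\epsilon$. Otherwise $\xi\ge1/4$, so its residual is at least $8^{-s}\Lambda>\epsilon_G$. Hence at least $N$ calls are needed, and (13) gives the bound.

**Part 3, exponent $\beta(1-s_g/\alpha)$.** We may assume $\alpha>s$. Take $r=(\rho\epsilon_G)^{1/\alpha}/8$ and the largest $N$ with $\Lambda>8^s\epsilon_G$. Let

$$F=0,\qquad g_1=\Lambda\varphi(h/a+1/2),\qquad g_2=I_Q.$$

Suppose $x\in Q$ has $\xi=h(x)/a+1/2>0$, so that $\xi\le3/2$. By (10) and convexity, moving a fraction $\xi/(\xi+1/2)$ of the way to $u$ reaches $X$. Hence

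$$\operatorname{dist}(x,X)^\alpha\le(4r\xi)^\alpha=\rho\epsilon_G(\xi/2)^\alpha\le\rho\,p(x).$$

The output has $\xi\ge1/4$, so $p(\hat x)>\epsilon_G$. By (13), $N=\Omega((M_g\epsilon_G^{s/\alpha-1})^{e_g})$.

**Part 2.** We work on $\mathbb R$ with $F=0$. Let $N$ be large, and put

$$\zeta=\min\{1,\alpha-1\},\qquad d_0=2^{-N},\qquad d_k=d_{k-1}^{(q+2)/\zeta}.$$

Let $\mathcal C$ be the set of the $2^N$ points $\sum_{k=1}^N\pm2d_k$. The known part of the lower level is

$$g_2(x)=\rho^{-1}\sum_{c\in\mathcal C}|x-c|^\alpha.$$

Let $g^0\in\mathcal H(s_g,M_g/2)$ be a fixed positive multiple of $\sqrt{1+x^2}$, and put $\Gamma=(g^0+g_2)'$. By symmetry, $\Gamma(0)=0$. On $[-1,1]$, the function $\Gamma$ is $\zeta$-Hölder with constant $C2^N$, where $C$ is independent of $N$.

Set $c_0=0$. Given the $k$-th point $x^k$, choose $c_k=c_{k-1}\pm2d_k$ so that $|x^k-c_k|\ge2d_k$. Choose any remaining signs arbitrarily. For large $N$, the interval $E_k=[c_k-d_k,c_k+d_k]$ lies in the middle half of $E_{k-1}$.

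Fix a smooth function $\phi$ supported in $[-1,1]$ with $\phi'=1$ on $[-\frac12,\frac12]$. Define

$$g_1(x)=g^0(x)-\sum_{k=1}^N\big(\Gamma(c_k)-\Gamma(c_{k-1})\big)\,d_{k-1}\,\phi\Big(\frac{x-c_{k-1}}{d_{k-1}}\Big).$$

The terms after the $k$-th are supported in $E_k$, which excludes $x^k$. So the answers are consistent.

We have $|\Gamma(c_k)-\Gamma(c_{k-1})|\le C2^Nd_k^\zeta\le Cd_{k-1}^{q+1}$. The sum is thus supported in $[-1,1]$, and its derivatives up to order $q+1$ are at most $C2^{-N}$. For large $N$, the function $g_1$ is therefore convex and lies in $\mathcal H(s_g,M_g)$. Also $|c_N|\le R$.

At $c_N$ the derivative of the sum telescopes, giving $G'(c_N)=0$. Since $\alpha>1$, the convex function $G-\rho^{-1}|\cdot-c_N|^\alpha$ also has zero derivative there. Hence

$$p(x)\ge\rho^{-1}|x-c_N|^\alpha.$$

This proves the error bound and shows that $p(\hat x)\ge d_N^\alpha/\rho$.

Finally, $\log\log(1/d_N)=O(N)$. Taking $N$ to be a sufficiently small constant multiple of $\log\log(1/\epsilon)$ gives $p(\hat x)>\epsilon_G$. ∎

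### B.10 Proof of Corollary 4.2

For the upper bound, run Algorithm 2 with $\beta'=\max\{\beta,\alpha+1\}$. By (3), $F(\hat x)\ge F^*-\epsilon$ for small $\epsilon$. Since $(\alpha+1)(1-s_g/\alpha)<\alpha$, Theorem 3.5 gives the stated exponent.

For the lower bound, Theorem 4.1 already supplies the exponent $\beta(1-s_g/\alpha)$. To obtain the exponent $\alpha$, use the first construction of part 3 with $\epsilon_G$ omitted from (14).

Replacing $h$ by $\tilde h$ gives a second admissible instance with identical oracle answers. By (10), its optimal value is at least $-l_Fw/2$, while the first instance has optimal value $-l_Fw$. These values differ by more than $2\epsilon$, so the common output fails on one of the two instances. ∎
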